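# Mixed spherical spin glasses with one magnetization jump and many metastable ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-range spherical spin glasses at positive temperature with a finite mixture of random $p$-spin interactions, at least one having $p>2$, and a uniform $r$-spin ferromagnetic interaction. We prove that the free energy cost of magnetizing the glass is strictly convex on a log–log plot, whatever the pattern of replica symmetry breaking. Hence for $r>2$ the equilibrium magnetization jumps exactly once as the ferromagnetic coupling increases at fixed temperature. This uniqueness does not extend to metastable states. For each $r\ge3$ and $n\ge1$ we construct a mixture of $4n$ terms with at least $n$ locally stable ferromagnets at a single coupling.

## 1 Introduction

Spherical spin glasses are a natural setting for the competition between glassiness and order, because (i) their free energy is given by an explicit variational formula [1], now proved [2,3], (ii) mixing several orders of interaction produces one-step, multi-step and full replica symmetry breaking (RSB), and (iii) a mean-field ferromagnetic coupling acts on them as a self-consistent field.

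A two-spin ferromagnetic coupling was added to the pure $p$-spin model in [4]. Gillin and Sherrington [5] treated $r>2$, where the onset of ferromagnetism is first order. In their phase diagrams, computed for $p=4$, a ferromagnet appears at a spinodal line and becomes the equilibrium state at a thermodynamic line. Mixtures were studied by the replica method in [6], with phase diagrams for two terms, and the landscape of the pure model in [7]. Rigorous descriptions of the transition are available for the ground state of the pure model with $r=p$ [8] and for $p=2$ [9]. To our knowledge, neither the number of magnetization jumps nor the possible number of ferromagnets has been determined for general mixtures.

Here we find how far the picture of [5] extends. For every finite mixture containing a term with $p>2$, at every positive temperature and for every $r>2$, the equilibrium magnetization has exactly one jump as a function of the coupling (Theorem 1). The proof needs no assumption on the form of the RSB. In contrast, even for fixed $r$ the number of coexisting metastable ferromagnets is unbounded over mixtures (Theorem 2).

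## 2 The model

The spins satisfy $\sum_iS_i^2=N$ and have magnetization $M_N=N^{-1}\sum_iS_i$. The Hamiltonian is given by
$$-\beta\mathcal H=H_N(S)+\frac{\beta J_0N}{r}M_N^r ,$$
where $r\ge3$ is an integer, $J_0\ge0$, and $H_N$ is a centred Gaussian field with covariance $N\xi(S\cdot S'/N)$. Throughout,
$$\xi(s)=\tfrac12\beta^2\sum_{p\ge2}J_p^2s^p$$
is a polynomial, $0<\beta<\infty$, and $J_p\ne0$ for some $p\ge3$. A single term gives the model of [5], apart from the usual inclusion of repeated indices.

Let $F(h)=\lim N^{-1}\ln\int e^{H_N+hNM_N}dS$, with $dS$ the uniform probability measure, and define
$$G(M)=\sup_h\,[hM-F(h)+F(0)],\qquad f(M)=G(M)-\frac{\beta J_0}{r}M^r .$$
We shall see that $F$ is differentiable. By the Gärtner–Ellis theorem and Varadhan's lemma, $f-\min f$ is then the large deviation rate function of $M_N$ under the Gibbs measure. Thus $f$ is the constrained free energy of [5], multiplied by $\beta$ and measured from its value at $M=0$.

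As $G$ is even, we consider only $M\ge0$. Global minima of $f$ are equilibrium states, and local minima with $M>0$ are locally stable ferromagnets.

## 3 Replica theory

For a probability measure $\mu$ with compact support in $[0,1)$, put $\phi(s)=\int_s^1\mu([0,t])\,dt$. The Crisanti–Sommers formula [1–3] states that almost surely
$$F(h)=\min_\mu\frac12\Big[h^2\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi-\frac1{1-s}\Big)ds\Big].$$
We use two known properties of its unique minimizer, the Parisi measure.

(i) Let $g$ satisfy $g''=\phi^{-2}-\xi''$ and $g'(0)=-h^2$. Then $\mu$ is the minimizer if and only if every point of its support minimizes $g$ on $[0,1)$ ([2, Proposition 2.1], [10, Theorem 1.1]).

(ii) The number of connected components of its support is bounded in terms of $\xi$ alone [10, Corollary 1.5].

**Labelling by the lowest overlap.** For $q\in[0,1)$ there is a unique compactly supported probability measure $\mu_q$ on $[q,1)$ such that
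$$g_q(s):=\int_q^s(s-t)\big(\phi_q^{-2}-\xi''\big)(t)\,dt\ \ge0\ \text{ on }[q,1),\qquad g_q=0\ \text{ on }\operatorname{supp}\mu_q. \tag{1}$$
To see this, apply (i) in zero field to the band mixture $t\mapsto\xi(q+(1-q)t)-\xi(q)-\xi'(q)(1-q)t$, as in [11,12], and rescale. This gives a unique measure supported on minima of $g_q$. If its lowest point were $y>q$, then $g_q''$ would be strictly decreasing on $[q,y]$ with zero integral. This would force $g_q''(y)<0$, which is impossible at a minimum. So the lowest point is $q$, and $\min g_q=0$.

Since $g_q'(s)\ge(1-s)^{-1}-(1-q)^{-1}-\xi'(1)$, the supports stay away from 1, locally uniformly in $q$. Condition (1) passes to weak limits, so by uniqueness $\phi_q$ and $g_q$ depend continuously on $q$. Put
$$\Phi=\phi_q(q),\qquad\lambda=\xi''(q)\Phi^2,\qquad\varepsilon=1-\lambda,\qquad v=\xi'(q)\Phi^2,\qquad w=q-v .$$
Here $\varepsilon=\Phi^2g_q''(q)\ge0$ is proportional to the replicon eigenvalue at $q$.

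Continued to $[0,q]$, the function $g_q$ is convex there. By (i), $\mu_q$ is therefore the Parisi measure in the field given by $h^2=q/\Phi^2-\xi'(q)$, a quantity which is positive for $q>0$. The map $q\mapsto h$ is continuous, injective and unbounded, so it increases from 0 to $\infty$. The envelope theorem gives $M=F'(h)=h\Phi$. Hence
$$M^2=w,\qquad G'(M)=h=\frac M\Phi,\qquad 2G=\int_0^{M^2}\frac{dw}{\Phi}. \tag{2}$$
That $M$ increases strictly with $q$ will follow from (7).

**Regularity.** Let $x=\mu_q(\{q\})$, and let $\sigma=\inf(\operatorname{supp}\mu_q\setminus\{q\})$ be the next overlap, with $\sigma=1$ if there is none. Write $d=(\xi'')^{-1/2}$. Then $d'<0$ on $(0,1]$, and $d$ is not affine on any interval. We have $\phi_q=d$ on intervals of the support, and $\phi_q$ is affine between components.

By (ii), condition (1) is therefore a first-order formula in polynomials and logarithms of boundedly many real parameters. So $\Phi$, $x$ and $\sigma$ are definable in the real exponential field. A function of one variable definable there is analytic and monotone on each of finitely many intervals [13].

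We may thus remove finitely many *exceptional points* from $(0,1)$ so that on each remaining *regular interval* these functions are analytic and monotone, $\varepsilon$ vanishes everywhere or nowhere, and one of the following holds throughout.

(a) $\sigma=1$. The solution is replica symmetric, with $x=1$, $\Phi=1-q$ and $\varepsilon>0$.

(b) $\sigma=q$. The support begins with an interval, and $\Phi=d$, $x=-d'$, $\varepsilon=0$.

(c) $q<\sigma<1$. The support begins with a gap, on which $\phi_q(s)=\Phi-x(s-q)$.

In case (c), $g_q$ and $g_q'$ vanish at both ends of the gap. By Rolle's theorem $d-\phi_q$ has two zeros there, so $x=-d'$ at some point of the gap. Hence in all cases $L=\Phi/x$ is bounded on compact subsets of $(0,1)$. We define
$$A=-\Phi'/\Phi,\qquad a=1+\alpha=AL .$$
In cases (a) and (b), $\alpha=0$.

## 4 Response to the field

The motion of the first gap depends on all the higher overlaps. We control their influence by a single sign.

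**Lemma 1.** *For $q<\tilde q$, let $D=g_q-g_{\tilde q}$ and $E=\phi_q-\phi_{\tilde q}$. Then $D'E-DE'\ge0$ on $(\tilde q,1)$, where $E'$ is the right derivative.*

*Proof.* The expression vanishes near 1. By (1), its differential is
$$(\phi_q^{-2}-\phi_{\tilde q}^{-2})(\phi_q-\phi_{\tilde q})\,ds-g_{\tilde q}\,d\mu_q-g_q\,d\mu_{\tilde q}\le0 .\qquad\square$$

In case (c), put $u=(\sigma-q)/L\in(0,1)$ and $z=u/(1-u)$. For $j=0,1,2$ define
$$\kappa_j=\int_0^u\frac{(1-t/u)^{2-j}(t/u)^j}{(1-t)^3}\,dt=z\int_0^1\frac{(1-y)^{2-j}\,[(1+z)y]^j}{1+zy}\,dy .$$
The two forms are related by $1/(1-t)=1+zy$.

**Lemma 2.** *In case (c), $\varepsilon>0$, $\alpha>0$ and $\sigma'\le0$, and there is $\rho\in[0,\kappa_1/\kappa_2]$ such that*
$$\varepsilon=2\alpha(\kappa_0-\rho\kappa_1),\qquad L'+a=\frac{\alpha(1+\rho)}u . \tag{3}$$
*At an exceptional point with $\varepsilon>0$, $L$ is continuous and $\sigma(q+)\le\sigma(q-)$.*

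*Proof.* A dot denotes $\partial_q$ at fixed $s$. Write $s=q+Lt$, so that $\phi=\Phi(1-t)$ in the gap. There $\dot\phi=\Phi'+x-x'(s-q)$ is affine, so for some $\gamma$,
$$\dot\phi=-x\,[\alpha(1-t/u)-\gamma t/u].$$
Also
$$\dot g(s)=-(s-q)\frac{\varepsilon}{\Phi^2}-2\int_q^s(s-y)\frac{\dot\phi(y)}{\phi(y)^3}\,dy. \tag{4}$$
Differentiating $g_q(\sigma)=0$ and using $g_q'(\sigma)=0$ gives $\dot g(\sigma)=0$. This says that $\varepsilon=2(\alpha\kappa_0-\gamma\kappa_1)$. Since also $\dot g(q)=0$,
$$(\sigma-q)\dot g'(\sigma)=-2\int_q^\sigma(s-q)\frac{\dot\phi}{\phi^3}\,ds ,$$
which is a positive multiple of $\alpha\kappa_1-\gamma\kappa_2$.

Divide the inequality of Lemma 1 by $(\tilde q-q)^2$, let $\tilde q\downarrow q$, and then let $s\uparrow\sigma$. The result is $\dot g'(\sigma)\dot\phi(\sigma)\ge0$, that is, $\gamma(\alpha\kappa_1-\gamma\kappa_2)\ge0$. Hence $\gamma=\rho\alpha$ with $\rho$ in the stated range. This proves the first part of (3). The second follows from $L'+a=-Lx'/x$ and the slope of $\dot\phi$.

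By Cauchy–Schwarz, $\kappa_0-\rho\kappa_1>0$. If $\varepsilon$ vanished on the interval, then $\alpha=x'=0$ and $\Phi=d$ would be affine. So $\varepsilon$ and $\alpha$ are positive.

Now $\dot g''=-2\dot\phi/\phi^3$ is positive and then possibly negative across the gap. Also $\dot g$ vanishes at both ends, and $\dot g'(\sigma)\ge0$. Therefore $\dot g<0$ on $(q,\sigma)$. By (4), this holds in case (a) too.

It follows that if $g_q(s)=0$ for some $s>q$, then $\sigma$ cannot exceed $s$ throughout a right neighbourhood of $q$, for $g(s)$ would become negative. Taking $s=\sigma(q)$ proves $\sigma'\le0$.

Near an exceptional point with $\varepsilon>0$, we have $g_q''>0$ on $[q,q+\eta]$ for a fixed $\eta>0$. So $\phi_q$ is affine there, and $x$ is continuous. The limit $s=\sigma(q-)$ is either 1 or a zero of $g_q$, and the preceding paragraph gives $\sigma(q+)\le s$. $\square$

**Lemma 3.** *In case (c), with $\nu=\varepsilon/z$,*
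$$\nu\le\alpha\le\nu(2+z/2),\qquad\rho\alpha\le\nu,\qquad\varepsilon(2+z/2)\le z^2 . \tag{5}$$

*Proof.* Clearly $\kappa_0-\rho\kappa_1\le z/3$. In the other direction,
$$\kappa_0-\rho\kappa_1\ge\kappa_0-\frac{\kappa_1^2}{\kappa_2}=\min_c\,z\int_0^1\frac{(1-cy)^2}{1+zy}\,dy\ge\frac z{4+z}.$$
The last step is Cauchy–Schwarz, using $\int_0^1(1-cy)(4-6y)\,dy=1$ and $\int_0^1(4-6y)^2(1+zy)\,dy=4+z$. With (3), this gives both bounds on $\alpha$.

Next, using $\int_0^1y(3y-2)\,dy=0$,
$$2\kappa_2-(4+z)\kappa_1=z^2(1+z)\int_0^1(1-y)(6y-1)\,\frac{y}{1+zy}\,dy .$$
The factor $(1-y)(6y-1)$ has positive integral and changes sign once, from negative to positive. The other factor is positive and increasing, so the right side is positive. Thus $\rho\le2/(4+z)$, and $\rho\alpha\le\nu$.

Finally, $\omega(t)=\Phi^2g_q''(q+Lt)$ is orthogonal to affine functions on $[0,u]$. It satisfies $\omega''\le6(1-t)^{-4}$, because $\xi''$ is convex. Two integrations by parts give
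$$\varepsilon=\omega(0)=\int_0^u\omega''(t)\,t(1-t/u)^2dt\le6z^2\int_0^1\frac{y(1-y)^2}{1+zy}\,dy=2z-6\kappa_0 .$$
Jensen's inequality for the density $3(1-y)^2$ gives $\kappa_0\ge(z/3)/(1+z/4)$, and the last bound follows. $\square$

We can now bound $G$ from below using only the lowest part of the Parisi measure. Set $\nu=0$ in cases (a) and (b), and define
$$\theta=\frac1{1+\nu},\qquad C=\varepsilon L\theta,\qquad B=2v+C,\qquad U=\frac{wB}{\Phi\,(w+B)} .$$

**Lemma 4.** *$2G>U$ on every regular interval.*

*Proof.* Both sides tend to 0 as $q\to0$. We show that $2G-U$ never decreases, and increases strictly at first.

At an exceptional point with $\varepsilon=0$, $C$ tends to 0 from both sides. At one with $\varepsilon>0$, write $\theta=u/(u+\varepsilon(1-u))$, which holds in case (a) with $u=1$. This increases with $u$, so by Lemma 2 the function $U$ can only jump downwards.

On a regular interval, (2) gives
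$$\Phi\,\frac{d}{dq}(2G-U)=\frac{w^2}{(w+B)^2}\,\Delta,\qquad\Delta=\frac Bw(2w'-AB)-(B'+AB-w'). \tag{6}$$
Put $V=v/L$ and $Q=q/L$, so that $0<V<Q$. Then
$$v'=\lambda-2aV,\qquad w'=\varepsilon+2aV>0 . \tag{7}$$
Define $Y$ by $C'+AC=\theta^2L\varepsilon'+Y$. In cases (a) and (b), $Y=0$. Substituting in (6),
$$\Delta=\frac{(2V+\theta\varepsilon)\big(2aV+(2-a\theta)\varepsilon\big)}{Q-V}-2\lambda+4aV+\varepsilon-\theta^2L\varepsilon'-Y. \tag{8}$$

The ratio $q\xi''/\xi'$ is the mean of $p-1$ under weights proportional to $pJ_p^2q^{p-1}$, and its derivative in $\ln q$ is the variance. Hence $\xi'''/\xi''\ge\xi''/\xi'-1/q$, which gives
$$L\varepsilon'\le2a\lambda-\frac{\lambda^2}V+\frac\lambda Q. \tag{9}$$
This is strict if $\xi$ has more than one term.

By (5), $(2-a\theta)/\theta=1+2\nu-\alpha\ge1-\varepsilon/2\ge1/4$. By Cauchy–Schwarz, the numerator in (8) is therefore at least $(2\sqrt a\,V+\theta\varepsilon/2)^2$. Using (9) and completing a square,
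$$\Delta\ge\Big[\frac{(2\sqrt a\,V+\theta\varepsilon/2)^2}{Q-V}+\frac{(\theta\lambda-2\sqrt a\,V)^2}{V}-\frac{\theta^2\lambda}Q\Big]+\Big[\varepsilon-Y-2\lambda(1-\theta\sqrt a)^2\Big]. \tag{10}$$
The first two fractions sum to at least $\theta^2(\lambda+\varepsilon/2)^2/Q$, again by Cauchy–Schwarz. Since $\lambda+\varepsilon/2=(1+\lambda)/2\ge\sqrt\lambda$, the first bracket is non-negative. In cases (a) and (b) the second bracket equals $\varepsilon$.

We next show that the second bracket is positive in case (c). From $Lu=\sigma-q$, $\sigma'\le0$ and (3),
$$Lu'\le-(1-u)a-\alpha\rho,\qquad\text{so}\qquad Lz'\le-(1+z)\big[a+(1+z)\alpha\rho\big].$$
Since $C=L\varepsilon z/(\varepsilon+z)$, it follows that
$$Y=\frac{\varepsilon\theta\alpha(1+\rho)}u+\theta^2\nu^2Lz'\le\theta^2\nu(1+z)(\alpha-\nu+\lambda\rho\alpha)\le\theta^2\nu(1+z)(\alpha-\varepsilon\nu),$$
where the last step uses $\rho\alpha\le\nu$. It therefore suffices to prove
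$$Z(\alpha):=2\lambda\big(1+\nu-\sqrt{1+\alpha}\big)^2+\nu(1+z)(\alpha-\varepsilon\nu)<\varepsilon(1+\nu)^2 .$$
For $\alpha\ge\nu$ we have $Z'(\alpha)\ge2(1-\sqrt{1+\nu})+\nu\ge0$. So we may replace $\alpha$ by its upper bound $2\nu+\varepsilon/2$. By (5), $\nu^2\le\varepsilon/2$, and hence at this value $0\le\sqrt{1+\alpha}-1-\nu\le\varepsilon/4$. Thus $Z\le\varepsilon^2/8+\nu^2(1+z)(2+z/2-\varepsilon)$, and
$$\frac{z^2}\varepsilon\big[\varepsilon(1+\nu)^2-Z\big]\ge z^2\Big(1-\frac{5\varepsilon}8\Big)-\varepsilon\Big(2+\frac z2\Big)+\varepsilon^2(2+z)\ge\varepsilon^2\Big(\frac34+\frac{11z}{16}\Big)>0 .$$
The second inequality uses the last bound in (5). This proves $\Delta\ge0$ in all cases.

On the first regular interval the inequality is strict. If $\varepsilon>0$ there, the second bracket in (10) is positive. If $\varepsilon=0$ there, then $\xi''(0)>0$, so $\xi$ has at least two terms and (9) is strict. $\square$

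## 5 Results and interpretation

We take the thermodynamic transition first.

**Theorem 1.** *For every mixture and temperature allowed in Section 2, the function $R(M)=MG'(M)/G(M)$ increases strictly from 2 to $\infty$ on $(0,1)$. Consequently, for each $r\ge3$ there are $J_c>0$ and $M_c\in(0,1)$ such that the global minimum of $f$ on $M\ge0$ is attained*

- *only at $M=0$, if $J_0<J_c$;*
- *exactly at $M=0$ and $M=M_c$, if $J_0=J_c$;*
- *at a single point, increasing continuously from $M_c$ with $J_0$, if $J_0>J_c$.*

*For any $J_0$, at most one stationary point $M>0$ has $f(M)\le f(0)$.*

*Proof.* Since $\alpha\ge\nu$, we have $AB-w'=\varepsilon(a\theta-1)\ge0$. Lemma 4 then gives
$$\frac1{2\Phi G}<\frac1w+\frac1B\le\frac1w+\frac A{w'} .$$
As $R=w/(\Phi G)$, on regular intervals
$$\frac{d\ln R}{dq}=\frac{w'}w+A-\frac{w'}{2\Phi G}>0 .$$
The function $R$ is continuous, so it increases strictly. By (2), $R(0+)=2$. For each fixed $M_0<M$, convexity gives $G(M)\le G(M_0)+(1-M_0)h$. Since $h\to\infty$ as $M\to1$, we obtain $R(1-)=\infty$.

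Define $M_c$ by $R(M_c)=r$. The derivative of $\ln(G/M^r)$ in $\ln M$ is $R-r$, so $G/M^r$ decreases strictly up to $M_c$ and increases strictly afterwards. Taking $\beta J_c=rG(M_c)/M_c^r$ gives the first two cases.

A stationary point $M>0$ satisfies $\beta J_0=R\,G/M^r$. If also $f(M)\le0$, then $R\ge r$, so $M\ge M_c$. On $[M_c,1)$ the product $R\,G/M^r$ increases continuously and strictly from $\beta J_c$ to $\infty$. The minimum of $f$ is never at $M=1$, since $G'\to\infty$ there. The remaining statements follow. $\square$

The theorem says that $\ln G$ is strictly convex in $\ln M$. If $\ln G'$ had the same property, $f$ would have at most one ferromagnetic minimum. This stronger statement is false.

**Theorem 2.** *For every $r\ge3$, $n\ge1$ and positive temperature, there are a mixture with $4n$ terms and a coupling $J_0$ for which $f$ has at least $n$ local minima in $0<M<1$, separated by barriers of positive height.*

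The idea is to place the glass where many atoms of the Parisi measure are about to appear. Its susceptibility depends on which atoms are present, and we make it oscillate as the field grows. Widely separated degrees were used to produce two-step RSB in [14], and Ising mixtures with any finite number of steps are constructed in [15]. The nested scales below resemble those in examples of long paths in parametric optimization [16].

*Proof.* **Step 1: a mixture with many wells.** Let $b$ range over $I=[r/2-1/4,\,r/2+1/4]$. For each $k$ we construct degrees $3\le p_1<\dots<p_k$ and continuous functions $b_0,\dots,b_k$ of $b$, with $b_1,\dots,b_k>0$, having the following property. For $\xi=\sum_{j\ge1}b_js^{p_j}$, the function
$$\Psi(s)=-\ln(1-s)-bs-b_0-\xi(s)$$
is non-negative on $[0,1)$ and has exactly $k+1$ zeros $0<t_0<\dots<t_k$, each with $\Psi''(t_j)>0$.

For $k=0$, take $t_0=1-1/b$ and the corresponding $b_0$. To pass from $k-1$ to $k$, let $b_0,\dots,b_{k-1}$ vary near their old values, and put $\Pi(s)=bs+\sum_{j<k}b_js^{p_j}$ with $p_0=0$. Add to $\xi$ a term $cs^p$, where $c\sim\ln p$ solves
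$$c-\ln c=\ln p+1-\Pi(1)+\tau,\qquad|\tau|\le1 .$$
With $1-s=y/(pc)$,
$$\Psi=c(1-s^p)-\ln y-1-\tau+\Pi(1)-\Pi(s). \tag{11}$$
As $p\to\infty$ this tends to $y-\ln y-1-\tau$, locally uniformly in $y>0$, together with its derivatives in $y$ and the parameters. So there is a new non-degenerate minimum near $y=1$, with value tending to $-\tau$. On compact subsets of $[0,1)$, the new term tends to 0 with its derivatives.

Consider the map from $(b_0,\dots,b_{k-1},\tau)$ to the values of the $k+1$ minima. Its limiting Jacobian is block diagonal, with blocks $-(t_i^{p_j})_{i,j<k}$ and $-1$. The first block is a generalized Vandermonde matrix and is invertible. By the implicit function theorem, all the values can be made zero, continuously in $b$. The required $\tau$ and the changes in the old coefficients tend to 0 uniformly on $I$.

No other zeros appear. For small $y$, (11) is at least $-\ln y-2>0$. For $10\le y\le c^2$, we have $c(1-s^p)\ge\frac12\min(y,c)>\ln y+2$. For $y\ge c^2$, the new term is at most $ce^{-c}$, and the old $\Psi$ is bounded away from zero outside neighbourhoods of its zeros.

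This completes the induction. At each stage, the new $t_k$ can be put as close to 1 as we wish, with arbitrarily small changes to the earlier data. We take $k=4n$.

**Step 2: the choice of degrees and of $b$.** For a set of indices $P=\{j_0<\dots<j_m\}$, define
$$K(P)=\min\int_{t_{j_0}}^1\frac{2\chi(s)^2}{(1-s)^3}\,ds .$$
The minimum is over $\chi$ in the span of the functions $(t_{j_l}-s)_+$, $1\le l\le m$, subject to $\chi(t_{j_0})=1$. We put $K=\infty$ if $m=0$. Minimizing last over $\chi(t_{j_1})$ gives
$$K(P)=k_0-\frac{k_1^2}{k_2+K(P\setminus\{j_0\})}, \tag{12}$$
where the positive constants $k_0,k_1,k_2$ depend only on $t_{j_0}$ and $t_{j_1}$.

The integral of $\chi^2/(1-s)^3$ diverges at 1 for every non-zero affine $\chi$. By compactness, $K(P)$ therefore has a lower bound which tends to infinity as $t_{j_1}\to1$, uniformly for $t_{j_0}$ bounded away from 1. Choosing the degrees in turn, we may thus arrange that $K(\{j,j+1\})<K(P)$ whenever the two lowest elements of $P$ are $j$ and $j+2$.

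Put $P_*=\{0,2,4,\dots,4n\}$. For $1\le i\le2n-1$, put
$$P_i=\{0,2,\dots,2i\}\quad(i\text{ odd}),\qquad P_i=\{0,2,\dots,2i\}\cup\{2i+1\}\quad(i\text{ even}).$$
Compare the parts of $P_i$ and $P_*$ from $2i$ upwards, and then apply (12) repeatedly. This gives
$$(-1)^i\Big(\frac1{K(P_i)}-\frac1{K(P_*)}\Big)>0. \tag{13}$$

Write $\Phi=1-q-\zeta$. By (2), $f'(M)=M^{r-1}(e^\ell-\beta J_0)$, where
$$\ell(q,\zeta)=-\ln\Phi-(r/2-1)\ln\big(q-\xi'(q)\Phi^2\big).$$
For large degrees, the partial derivatives $\ell_q$ and $\ell_\zeta$ at $(t_0,0)$ are close to $b(b-r/2)/(b-1)$ and $b$ respectively. Also $\Psi''(t_0)$ is bounded and $K(P_*)$ is as large as we wish. By the intermediate value theorem we may fix $b\in I$ so that, at $(t_0,0)$,
$$\ell_q+\ell_\zeta\,\frac{\Psi''(t_0)}{K(P_*)}=0,\qquad\ell_\zeta>0. \tag{14}$$

**Step 3: the Parisi measures.** Fix disjoint closed intervals $W_j$ about the $t_j$ on which $\Psi''>0$, and call them wells. For small $\delta>0$, use the Vandermonde matrix again to change $b_0,\dots,b_k$ by $O(\delta)$ so that
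$$\min_{W_j}\Psi=-\delta^{j+1}.$$
We still write $t_j$ for the minimum point. Outside the wells, $\Psi$ remains bounded below by a positive constant. This is the required mixture. The implied constants below do not depend on $\delta$, and the quantities in (13) and (14) keep their values at $\delta=0$.

Take either $P=P_*$ and $\eta=0$, or $P=P_i$ and $0\le\eta\le\delta^{2i}$. We construct a solution of (1) with atoms $q_l\in W_{j_l}$ for $0\le l\le m$, where $q_m=t_{j_m}-\eta$, working downwards from the top.

Start with $\phi=1-s$, and let $g$ be $\Psi$ minus its tangent at $q_m$. The tangent has non-positive slope and the higher wells are shallower, so $g\ge0$ on $[q_m,1)$.

Suppose $q_l,\dots,q_m$ have been found, with $g\ge0$ on $[q_l,1)$ and $g=g'=0$ at these points. Suppose also that $g-\Psi=O(\delta^{j_l+1}+\eta)$ in $C^2([0,q_l])$. Then the minimum of $g$ on $W_{j_{l-1}}$ is negative and of exact order $\delta^{j_{l-1}+1}+\eta$. This is immediate when $\eta=o(\delta^{j_{l-1}+1})$, which covers every step but the first for even $i$. In that step, subtracting the tangent lowers the adjacent well by a further amount of exact order $\eta$.

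Now subtract $\pi_l(q_l-s)_+$ from $\phi$, keeping $g$ fixed on $[q_l,1)$ and maintaining $g''=\phi^{-2}-\xi''$. For $s<q_l$, this raises $g(s)$ by an amount of exact order $\pi_l(q_l-s)^3$. Choose $\pi_l>0$ so that the minimum on $W_{j_{l-1}}$ becomes zero, and let $q_{l-1}$ be its location. Then $\pi_l$ has exact order $\delta^{j_{l-1}+1}+\eta$.

Any skipped well had $g=o(\pi_l)$ at its minimum, so $g$ is now positive there. On the two end wells $g$ is convex with minimum zero, and outside the wells it is positive. The induction therefore continues.

At the end, (1) holds with $q=q_0$. So $\mu_q$ has mass $\pi_l=O(\delta)$ at $q_l$ for $l\ge1$, and the remaining mass at $q$.

**Step 4: dependence on the field.** Consider the equations $g_q(q_l)=g_q'(q_l)=0$ for $l\ge1$, at the point $\delta=0$, $\pi_l=0$, $q_l=t_{j_l}$. Their Jacobian in $(\pi_l,q_l)_{l\ge1}$ is block triangular. Its diagonal blocks are the Gram matrix of the $(t_{j_l}-s)_+$ for the weight $2(1-s)^{-3}$ on $[t_0,1)$, and $\operatorname{diag}\Psi''(t_{j_l})$. Hence the $\pi_l$ and $q_l$ are smooth functions of $q$ and the coefficients, on a neighbourhood independent of $\delta$.

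Differentiate $g_q(q_l)=0$ in $q$ at this point. With $\chi=\sum_l\pi_l'\,(t_{j_l}-s)_+$, the result is
$$\int_{t_0}^1\frac{2\chi(s)\,(t_{j_l}-s)_+}{(1-s)^3}\,ds=\Psi''(t_0)(t_{j_l}-t_0).$$
So $\chi/\Psi''(t_0)$ represents evaluation at $t_0$ on the span, a functional whose squared norm is $1/K(P)$. Since $\zeta=\sum_l\pi_l(q_l-q)$, we obtain $d\zeta/dq=\chi(t_0)=\Psi''(t_0)/K(P)$. By (14), along the family with $P=P_i$,
$$\frac{d\ell}{dq}=\ell_\zeta\Psi''(t_0)\Big(\frac1{K(P_i)}-\frac1{K(P_*)}\Big)+o(1)\qquad(\delta\to0). \tag{15}$$

We also need the dependence in the downward direction. On the gap below $q_l$, where $\phi$ has slope $-x$,
$$g(s)=\int_s^{q_l}(t-s)\Big[\big(\phi(q_l)+x(q_l-t)\big)^{-2}-\xi''(t)\Big]dt .$$
The equations $g=g'=0$ at $q_{l-1}$ have invertible Jacobian in $(x,q_{l-1})$, because $\partial_xg<0$ and $g''>0$ there. So $(q_{l-1},\phi(q_{l-1}))$ is a Lipschitz function of $(q_l,\phi(q_l))$, uniformly in $\delta$. This function depends on $P$ only through the two wells involved.

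**Step 5: the minima.** Let $q_*$ and $\ell_*$ be the values of $q$ and $\ell$ obtained from $P_*$. For $P_*$, and for $P_i$ with $\eta=0$, the atom in $W_{2i}$ satisfies
$$(q_l,\phi(q_l))=(t_{2i},1-t_{2i})+O(\delta^{2i+1}).$$
The two sets use the same wells below this one. By Step 4, the family $P_i$ therefore starts at $q=q_*+O(\delta^{2i+1})$ and $\ell=\ell_*+O(\delta^{2i+1})$.

Now increase $\eta$ to $\delta^{2i}$. Each $q_l$ moves continuously. It also moves injectively, since by uniqueness in (1) it determines $q_m$. As $q_{l+1}=\sigma(q_l)$, Lemma 2 shows that consecutive atoms move in opposite directions. For every $P_i$ the number $m$ is odd, so $q$ increases. By the Lipschitz bounds in both directions, its increase has exact order $\delta^{2i}$.

Call the final value $\bar q_i$. For small $\delta$,
$$q_*<\bar q_{2n-1}<\dots<\bar q_2<\bar q_1 ,$$
and by (13) and (15), $\ell-\ell_*$ has sign $(-1)^i$ at $\bar q_i$.

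Choose $\beta J_0=e^{\ell_*}$. Then $f'$ is negative at $M(\bar q_i)$ for odd $i$, positive there for even $i$, and positive near $M=1$. This gives $n$ disjoint intervals, on each of which the minimum of $f$ is strictly below both end values. $\square$

By Theorem 1, all but at most one of these ferromagnets lie above the unmagnetized state in free energy. The coupling at which $M$ is stationary, $J_0=e^\ell/\beta$, diverges at both ends of $(0,1)$ and has at least $2n-1$ turning points. Each of them is a spinodal, although the same model has only one jump in equilibrium.

## 6 Conclusions

For finite spherical mixtures containing a term with $p>2$, at positive temperature and with a single ferromagnetic term of order $r>2$, the two kinds of line in [5] behave differently. The thermodynamic jump in the magnetization is unique at each temperature, for every form of RSB, because $\ln G$ is strictly convex in $\ln M$. The spinodal need not be unique, and the number of coexisting ferromagnets can grow at least linearly with the number of terms.

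Our examples use widely separated degrees and finely tuned coefficients. We have not determined the least number of terms needed for two ferromagnets, and we make no claim about the dynamic lines of [5].
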